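# Scaling the Kalman filter without observability: the exact cost of decentralization when section interfaces are measured

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case loss of accuracy when the Kalman filter for a road network is replaced by agents that exchange messages with their neighbors $h$ times per step. The traffic model is linear and Gaussian, with a known but arbitrary sequence of modes. Different sections have independent noises and initial states, and the flows between sections are measured. Let $\kappa^2$ bound the ratio of detector noise to model noise at these interfaces. We show that a Kalman filter on a window of radius $h$ around each section has, on that section, an error covariance at most
$$\coth^2\big((h+1)\operatorname{arsinh}(1/\kappa)\big)$$
times the centralized one. The bound holds at all times, on any network and for any section sizes, without observability, detectability or stability assumptions. No estimator with $h$ rounds of communication has a smaller worst-case factor. If only isolated density detectors are available, shocks in the detector cells can make the factor infinite for every $h$. Two weaker, deterministic results cover estimated modes and the nonlinear model.

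## I. Introduction

A distributed traffic estimator should meet three demands: (*i*) the work of an agent should not grow with the network; (*ii*) its error should be provably close to that of the centralized Kalman filter (KF); and (*iii*) the guarantee should survive shocks, which make the model undetectable and let even the centralized error covariance diverge. Sun and Work [1] designed a consensus filter on overlapping sections that meets (*i*). They proved that its mean error is stable in observable modes, and bounded under switching when a residence time condition holds. They accepted a loss of optimality in exchange for scalability, and left its size open. This article determines how large that loss has to be when the interfaces between sections are measured.

In Kalman consensus filters such as [2], [3], every agent stores the whole state. Partition-based filters [4], [5] store only a part of it. Using a noisy measurement of the interconnection as the input of a local filter goes back to Sanders, Tacker and Linton [6], and the filter studied here applies their idea to overlapping windows. Marelli et al. [7] showed that local filters are exactly optimal when subsystems with independent initial states interact through signals known to the agents. That situation corresponds to the limit $\kappa\to0$ below.

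The closest quantitative result concerns the dual control problem. Shin et al. [8] proved that truncating the linear-quadratic regulator at distance $h$ costs an amount exponentially small in $h$, building on decay estimates for banded inverses [9]. They assume time-invariant dynamics, uniform stabilizability and detectability, and subexponential growth of the graph. The guarantees for localized ensemble filters in [10] and for local particle filters in [11] assume weak interactions.

Such hypotheses do not fit traffic. The switching mode model (SMM) [12] is strongly coupled and time-varying, and it is undetectable while a shock lies between two detectors [1]. The difficulties that shocks cause for filters are examined in [13]. Recent distributed traffic estimators still require collective observability [14].

The main contribution is an exact answer for linear Gaussian models with known modes, independent section noises and measured interfaces (Section II). Write
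$$\Phi_h=\coth^2\big((h+1)\operatorname{arsinh}(1/\kappa)\big).$$
There are three main results.

1. A window Kalman filter (Section III) has at most $\Phi_h$ times the centralized error covariance on each section (Section IV-A). On a freeway, the joint covariance of all sections also approaches the centralized one exponentially fast in $h$ (Section IV-C).
2. No estimator with $h$ rounds of communication per step can guarantee a smaller factor, whatever its memory and message size (Section IV-B).
3. With isolated density detectors, which is the layout of [1], the upper bound applies under the conditions of Example II.1(*iii*), chiefly that no shock occupies a detector cell. If shocks may occupy detector cells, no finite factor is possible (Section IV-D).

Section IV-E treats estimated modes and the nonlinear model in a deterministic sense. The upper bound is proved by tapering the centralized estimator in space, which reduces the problem to a scalar recursion. That recursion is estimated with Birkhoff's contraction coefficient [15]. Related contraction properties of the Riccati equation in time were used by Bougerol [16].

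Compared with [1], the guarantee concerns the mean square error. It allows junctions and any number of shocks, and it needs no residence time. It does require measured interfaces and independence between sections. It is also a relative guarantee: where the centralized error diverges, the local error diverges with it.

## II. Traffic model and sensors

### A. Cell transmission model and its modes

Let $\rho^l_k$ be the density of cell $l$ at step $k$, and let $\lambda=\Delta t/\Delta x$. The cell transmission model (CTM) [17] is
$$\rho^l_{k+1}=\rho^l_k+\lambda\big(\mathfrak f(\rho^{l-1}_k,\rho^l_k)-\mathfrak f(\rho^l_k,\rho^{l+1}_k)\big),\qquad \mathfrak f(x,y)=\min\{v_{\rm m}x,\ w(\varrho_{\rm m}-y),\ q_{\rm m}\},\tag{1}$$
where $\lambda\max\{v_{\rm m},w\}\le1$. The three terms of the minimum define the *demand*, *supply* and *capacity* modes of an interface.

Label each cell as free (F) or congested (C). An FF interface is in demand mode, a CC interface is in supply mode, and a CF interface is in capacity mode. An FC interface is in demand or supply mode, according to the direction of the shock. The five modes of the SMM are the patterns with at most one change of label in a section. Here all patterns are allowed.

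Once the modes are fixed, (1) is affine and each flux depends on at most one cell. We say that this cell *feeds* the other cell of the interface. A cell feeds at most one neighbor, so each column of the transition matrix is nonnegative with sum at most one.

Until Section IV-E, the mode sequence is deterministic, known and otherwise arbitrary. Known constants and means are subtracted from all variables.

### B. Sections with measured interfaces

The network is divided into $N$ disjoint sections by cutting some interfaces. Junctions and ramps lie inside sections, where any linear dynamics is allowed. Two sections are neighbors if they share a cut, and distances are measured in the resulting graph.

At step $k$, the sections interact through a finite set $\mathcal E_k$ of scalar *signals*. A signal $e$ has a source section $s(e)$ and a neighboring target section $t(e)$. The model is
$$\rho_{i,k+1}=A_{i,k}\rho_{i,k}+\sum_{e\in\mathcal E_k:\,t(e)=i}g_e\,C_e\rho_{s(e),k}+\omega_{i,k},\tag{2}$$
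$$z_e=C_e\rho_{s(e),k}+v_e\quad(e\in\mathcal E_k),\qquad z_{i,k}=H_{i,k}\rho_{i,k}+v_{i,k}.\tag{3}$$
Here $C_e$ is a row vector and $g_e$ is a column vector. Thus every signal is measured. The readings $z_{i,k}$ come from any further sensors in section $i$, such as probe vehicles, and may be absent. The dimension of a section may depend on $k$.

All of $\rho_{i,0}$, $\omega_{i,k}$, $v_e$ and $v_{i,k}$ are independent, centered and Gaussian. Their covariances satisfy $Q_{i,k}=\operatorname{Cov}\omega_{i,k}\ge0$, $r_e=\operatorname{Var}v_e>0$ and $\operatorname{Cov}v_{i,k}>0$. For $\kappa>0$, the system belongs to the class $\mathcal C(\kappa)$ if
$$\sum_{e\in\mathcal E_k:\,t(e)=i}r_e\,g_eg_e^T\le\kappa^2Q_{i,k}\qquad\text{for all }i,k.\tag{4}$$
There is no condition on $A_{i,k}$, $C_e$ or $H_{i,k}$, and $\kappa$ need not be small.

**Example II.1.** Suppose that $Q_{i,k}\ge qI$ with $q>0$, and that the detectors have variance at most $r$.

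(*i*) *One flow detector at each cut.* Suppose that no cell touches two cuts. The signal is the flux across the cut, its source contains the feeding cell, and $g_e$ is $\pm\lambda$ times a coordinate vector. In capacity mode there is no signal. Condition (4) holds with $\kappa^2=\lambda^2r/q$ for every mode sequence.

(*ii*) *Density detectors in both cells at each cut.* Again suppose that no cell touches two cuts. The signal is the density of the feeding cell. Condition (4) holds with $\kappa^2=\lambda^2\max\{v_{\rm m},w\}^2r/q$ for every mode sequence.

(*iii*) *Isolated density detectors.* Consider a freeway with detectors at least three cells apart, and with noises and initial densities that are independent across cells. Suppose that no detector cell is ever fed by both neighbors, that is, no shock occupies it. Take the stretches between detectors as sections. At time $k+1$, assign each detector cell to the side that fed it at step $k$, or to either side if none did.

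The two sides then interact only through the measured density of this cell. The vector $g_e$ is part of the cell's column of the transition matrix, so $\|g_e\|\le1$. These vectors have disjoint supports for different detectors. Hence (4) holds with $\kappa^2=r/q$. Shocks between the detectors are unrestricted.

We use the constants
$$c=\frac{\kappa}{\sqrt{1+\kappa^2}},\qquad\mu=\operatorname{arsinh}\frac1\kappa,\qquad\theta=e^{-2\mu}=\frac{\sqrt{1+\kappa^2}-1}{\sqrt{1+\kappa^2}+1}.$$
In terms of them,
$$\Phi_h=\left(\frac{1+\theta^{h+1}}{1-\theta^{h+1}}\right)^2=1+\frac1{\sinh^2((h+1)\mu)}.\tag{5}$$

## III. Window Kalman filter

### A. The centralized filter and $h$-round estimators

The centralized KF computes the conditional mean $\rho_{k|k}$ given all readings up to time $k$. Its error covariance is $\Gamma_{k|k}$. For a set $S$ of sections, $[\,\cdot\,]_S$ denotes the corresponding subvector or diagonal block.

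An *$h$-round estimator* of section $i$ at time $k$ is any measurable function of

- all readings in the network up to time $k-1$, and
- the time-$k$ readings of the sections within distance $h$ of $i$, including the detectors on their cuts.

It may depend on the entire model. This class contains every algorithm in which agents read their own sensors and then exchange messages with their neighbors $h$ times per step. Consensus filters with a fixed number of exchanges are examples.

### B. The window filter

Let $W$ be a set of sections. Stack their states, and let $A^W_k$ contain the matrices $A_{i,k}$ and all couplings internal to $W$. Let $Q^W_k$ be the covariance of the stacked model noise. Collect in $z^W_k$ the readings $z_{i,k}$ with $i\in W$ and the time-$k$ readings $z_e$ with $s(e)\in W$. Their output matrix is $H^W_k$ and their noise covariance is $R^W_k$.

Let $\mathcal E^W_k$ be the set of signals that enter $W$ from outside. The *window filter* uses their readings as inputs, and adds their detector noise to the model noise. With $g_e$ padded by zeros, it reads
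$$\text{Prediction:}\quad\begin{cases}\rho^W_{k+1|k}=A^W_k\rho^W_{k|k}+\sum_{e\in\mathcal E^W_k}g_ez_e,\\[2pt] \Gamma^W_{k+1|k}=A^W_k\Gamma^W_{k|k}(A^W_k)^T+Q^W_k+\sum_{e\in\mathcal E^W_k}r_eg_eg_e^T,\end{cases}\tag{6}$$
$$\text{Correction:}\quad\begin{cases}K^W_k=\Gamma^W_{k|k-1}(H^W_k)^T\big(R^W_k+H^W_k\Gamma^W_{k|k-1}(H^W_k)^T\big)^{-1},\\[2pt] \rho^W_{k|k}=\rho^W_{k|k-1}+K^W_k\big(z^W_k-H^W_k\rho^W_{k|k-1}\big),\\[2pt] \Gamma^W_{k|k}=(I-K^W_kH^W_k)\Gamma^W_{k|k-1}.\end{cases}\tag{7}$$
It starts from the prior mean and covariance. If $W$ is the whole network, it is the centralized KF.

Agent $i$ runs (6)–(7) on the set $W_h(i)$ of sections within distance $h$ of $i$, and reports the estimate of its own section. This is an $h$-round estimator. It needs only the readings and model data of its window and of the cuts around it.

## IV. Performance analysis

### A. Upper bound in observable and unobservable modes

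We first separate the sections from one another. Drive a copy of each section with the measured signals:
$$\bar\rho_{i,k+1}=A_{i,k}\bar\rho_{i,k}+\sum_{e\in\mathcal E_k:\,t(e)=i}g_ez_e,\qquad\bar\rho_{i,0}=0.$$
By (2)–(3), the deviation $d_{i,k}=\rho_{i,k}-\bar\rho_{i,k}$ satisfies
$$d_{i,k+1}=A_{i,k}d_{i,k}+\omega_{i,k}-\sum_{e\in\mathcal E_k:\,t(e)=i}g_ev_e,\qquad d_{i,0}=\rho_{i,0}.\tag{8}$$
The *residuals of section $i$* at time $k$ are
$$z_{i,k}-H_{i,k}\bar\rho_{i,k}=H_{i,k}d_{i,k}+v_{i,k},\qquad z_e-C_e\bar\rho_{i,k}=C_ed_{i,k}+v_e,\tag{9}$$
where $e\in\mathcal E_k$ and $s(e)=i$. No state of another section appears in (8)–(9).

Let $\mathcal R_k(W)$ be the linear span of the components of the residuals, up to time $k$, of the sections in $W$. Let $P^W_k$ be the orthogonal projection onto this space in $L^2$. The first lemma identifies the error of the window filter.

**Lemma IV.1.** *For $i\in W$,*
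$$\rho_{i,k}-[\rho^W_{k|k}]_i=d_{i,k}-P^W_kd_{i,k}.$$
*The error of the window filter has mean zero, and its actual covariance is $\Gamma^W_{k|k}$.*

*Proof.* See Appendix A. ∎

The second lemma is the scalar inequality that produces $\Phi_h$.

**Lemma IV.2.** *Let $a_m,b_m\ge0$ and $t_m^2\le c^2a_mb_m$ for $m=0,\dots,h$. Define*
$$\mathcal Q(\chi_0,\dots,\chi_{h+1})=\sum_{m=0}^h\big(a_m\chi_m^2+2t_m\chi_m\chi_{m+1}+b_m\chi_{m+1}^2\big).$$
*Then*
$$\inf_{\chi_1,\dots,\chi_h}\mathcal Q(1,\chi_1,\dots,\chi_h,0)\le\Phi_h\,\mathcal Q(1,\dots,1).$$

*Proof.* See Appendix B. ∎

**Theorem IV.3.** *Consider a system in $\mathcal C(\kappa)$. Let $S$ be a nonempty set of sections, and let $W$ contain all sections within distance $h$ of $S$. Then for every $k\ge0$,*
$$[\Gamma_{k|k}]_S\le[\Gamma^W_{k|k}]_S\le\Phi_h\,[\Gamma_{k|k}]_S,\tag{10}$$
*and*
$$\operatorname{Cov}\big([\rho^W_{k|k}]_S-[\rho_{k|k}]_S\big)\le(\Phi_h-1)[\Gamma_{k|k}]_S.\tag{11}$$

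*Proof.* The first inequality in (10) is the optimality of the centralized KF. We prove the second.

**Step 1.** *Splitting the noise.* Only the joint law of the variables matters. By (4), we may therefore realize the model noise as
$$\omega_{i,k}=\omega'_{i,k}+\kappa^{-1}\sum_{e\in\mathcal E_k:\,t(e)=i}g_ev'_e.$$
Here $v'_e\sim\mathcal N(0,r_e)$, the vector $\omega'_{i,k}$ is Gaussian with the remaining covariance, and all the basic noises are independent.

Put $u_e=\kappa^{-1}v'_e-v_e$. The noise in (8) becomes $\omega'_{i,k}+\sum_eg_eu_e$. The pairs $(u_e,v_e)$ are independent for different $e$. Since $\operatorname{Var}u_e=r_e/c^2$ and $\operatorname{Cov}(u_e,v_e)=-r_e$, the correlation within each pair is $-c$.

By (8)–(9), the deviations and residuals of section $i$ are linear combinations of

- its private variables $\rho_{i,0}$, $\omega'_{i,\cdot}$ and $v_{i,\cdot}$,
- the variables $u_e$ of its incoming signals, and
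- the variables $v_e$ of its outgoing signals.

**Step 2.** *Splitting the centralized error into layers.* Fix a vector $\varphi$, and let $\eta$ be the centralized error in estimating $\varphi^T[\rho_k]_S$. Lemma IV.1, applied to the whole network, gives
$$\eta=\varphi^T[d_k]_S-\sum_{j=1}^N\ell_j,\qquad\ell_j\in\mathcal R_k(\{j\}).$$
For $m\le h$, let layer $m$ consist of the sections at distance $m$ from $S$. Let layer $h+1$ consist of all remaining sections. Grouping terms by layer gives $\eta=\eta_0+\dots+\eta_{h+1}$, where $\varphi^T[d_k]_S$ is included in $\eta_0$.

A signal between layers $m$ and $m+1$ contributes one member of the pair $(u_e,v_e)$ to $\eta_m$, and the other member to $\eta_{m+1}$. Let $X_m$ be the part of $\eta_m$ that comes from these signals, and let $Y_m$ be the corresponding part of $\eta_{m+1}$. Then
$$\eta_m=Z_m+X_m+Y_{m-1},\qquad Y_{-1}=X_{h+1}=0,$$
where $Z_m$ involves only private variables and signals within layer $m$. The variables $Z_m$ and the pairs $(X_m,Y_m)$ are mutually independent. Step 1 and the Cauchy–Schwarz inequality give
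$$\operatorname{Cov}(X_m,Y_m)^2\le c^2\operatorname{Var}X_m\,\operatorname{Var}Y_m.$$

**Step 3.** *Tapering.* Apply Lemma IV.2 with
$$a_m=\operatorname{Var}Z_m+\operatorname{Var}X_m,\qquad b_m=\operatorname{Var}Y_m,\qquad t_m=\operatorname{Cov}(X_m,Y_m).$$
By Step 2,
$$\mathcal Q(1,\dots,1)=\operatorname{Var}\eta-\operatorname{Var}Z_{h+1}\le\varphi^T[\Gamma_{k|k}]_S\,\varphi,$$
and
$$\mathcal Q(1,\chi_1,\dots,\chi_h,0)=\operatorname{Var}\Big(\eta_0+\sum_{m=1}^h\chi_m\eta_m\Big).$$
The variable on the right is $\varphi^T[d_k]_S$ minus an element of $\mathcal R_k(W)$. By Lemma IV.1, its variance is at least $\varphi^T[\Gamma^W_{k|k}]_S\,\varphi$. Lemma IV.2 now gives (10).

Finally, the difference of the two estimates is a linear function of the readings, so it is orthogonal to the centralized error. Its covariance is therefore $[\Gamma^W_{k|k}]_S-[\Gamma_{k|k}]_S$, which proves (11). ∎

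**Remark IV.4.** The bound (10) involves only the centralized covariance of $S$ itself. An unobservable neighbor therefore cannot make the local error diverge unless the centralized error on $S$ diverges too.

Agreement between agents also follows, without a consensus term. If $h\ge1$ and $i,j$ are neighbors, both of their windows contain $W_{h-1}(j)$. By (11), the difference of their estimates of section $j$ has covariance at most $4(\Phi_{h-1}-1)[\Gamma_{k|k}]_j$.

### B. Matching lower bound for all $h$-round estimators

The next theorem shows that exchanging estimates, covariances or any other messages cannot improve the worst-case factor. The example uses one-cell sections and time-varying noise levels.

**Theorem IV.5.** *Let $\kappa>0$, $h\ge0$ and $\Phi<\Phi_h$. There is a free-flowing freeway in $\mathcal C(\kappa)$, with a flow detector at each cut, on which every $h$-round estimator of the last cell at time $1$ has mean square error greater than $\Phi$ times the centralized one. Hence $\Phi_h$ is the smallest factor that $h$-round estimators can guarantee over $\mathcal C(\kappa)$.*

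*Proof.* **Step 1.** *The freeway.* Number the cells $0,\dots,h+1$ from downstream to upstream, and make each cell a section. Take $\lambda=1$ and $v_{\rm m}=\alpha=c/(1+c)$, so that $\alpha/(1-\alpha)=c$. The inflow is known. Let $V$ be large, and choose the noises as follows.

- The density $\rho^0_0$ is known. The other initial densities have variance $V$.
- At step $0$, the flow detectors have variance $\kappa^2$. The model noise has variance $1$ in cells $0,\dots,h$ and variance $0$ in cell $h+1$.
- At later steps, the flow detectors have variance $\kappa^2V$ and the model noise has variance $V$.
- At time $1$, the densities of cells $1,\dots,h+1$ are also measured, with variance $1/V$.

Condition (4) holds. Put $\xi_j=(1-\alpha)\rho^j_0$. The readings at time $0$ measure $c\xi_j$ with variance $\kappa^2$, for $1\le j\le h+1$. The densities at time $1$ are
$$\rho^0_1=c\xi_1+\omega^0_0,\qquad\rho^j_1=\xi_j+c\xi_{j+1}+\omega^j_0\quad(1\le j\le h),\qquad\rho^{h+1}_1=\xi_{h+1}.$$
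An $h$-round estimator of cell $0$ has every reading except the density reading of cell $h+1$. Its mean square error is at least the conditional variance given those readings.

**Step 2.** *The two conditional variances.* Let $V\to\infty$. The prior precision of each $\xi_j$ tends to zero. For $1\le j\le h$, the readings at time $1$ measure $\xi_j+c\xi_{j+1}$ with independent errors whose variances tend to $1$. They also measure $\xi_{h+1}$ with some variance $p$. For the centralized filter $p\to0$, and for the restricted readings $p\to\infty$.

Up to coefficients that tend to zero, the posterior precision form of $(\xi_1,\dots,\xi_{h+1})$ is thus
$$\frac{c^2}{\kappa^2}\sum_{j=1}^{h+1}\xi_j^2+\sum_{j=1}^h(\xi_j+c\xi_{j+1})^2+\frac{\xi_{h+1}^2}{p}.$$
If $h\ge1$, integrating out $\xi_{h+1}$ leaves a form of the same type, with $p$ replaced by
$$T(p)=1+\frac{c^2}{p^{-1}+c^2\kappa^{-2}}=\frac{(1+\kappa^2)(p+1)}{p+1+\kappa^2}.$$
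After $h$ eliminations only $\xi_1$ remains. Since $\omega^0_0$ is independent of the readings, one more application of $T$ gives the conditional variance of $\rho^0_1$. These operations are continuous in the coefficients and in $p\in[0,\infty]$. The two conditional variances therefore tend to $T^{h+1}(\infty)$ and $T^{h+1}(0)$.

**Step 3.** *Their ratio.* With $\sigma=\sqrt{1+\kappa^2}$, direct substitution gives
$$\frac{T(p)-\sigma}{T(p)+\sigma}=\theta\,\frac{p-\sigma}{p+\sigma}.$$
Consequently,
$$T^{h+1}(\infty)=\sigma\frac{1+\theta^{h+1}}{1-\theta^{h+1}},\qquad T^{h+1}(0)=\sigma\frac{1-\theta^{h+1}}{1+\theta^{h+1}}.$$
By (5), their ratio is $\Phi_h$. Taking $V$ large proves the first claim, and Theorem IV.3 gives the second. ∎

### C. Joint error on a whole freeway

Quantities such as the number of vehicles on a corridor combine the reports of many agents. Their accuracy depends on the correlations between the errors of different agents. The next proposition controls these correlations.

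**Proposition IV.6.** *Consider a system in $\mathcal C(\kappa)$ whose sections form a path. Let $\hat\Gamma_k$ be the joint error covariance of the estimates reported by the $N$ agents with windows of radius $h$. Then, for all $N$ and $k$,*
$$\Gamma_{k|k}\le\hat\Gamma_k\le(1+\epsilon_h)\Gamma_{k|k},\qquad\epsilon_h=\frac1{1-c}\left(\sum_{m\ge h}\frac{\sqrt{2m+4}}{\sinh((m+1)\mu)}\right)^2.$$
*In particular, $\epsilon_h=O((h+1)\theta^h)$, with a constant that depends only on $\kappa$.*

*Proof.* See Appendix C. ∎

### D. Shocks on isolated density detectors

Example II.1(*iii*) excludes shocks in detector cells. Such a cell is fed from both sides, so its detector sees only a sum of two unknowns. A chain of these sums carries information over any distance.

Consider a freeway with known flows at its two ends, and with density detectors in cells $s_0<\dots<s_M$. The cells $s_0$ and $s_M$ are the first and the last, and $s_j-s_{j-1}\ge2$. *Stretch $j$* consists of the cells strictly between $s_{j-1}$ and $s_j$. Model and detector noises have unit covariance. Assume that $\alpha=\lambda v_{\rm m}$ and $\beta=\lambda w$ lie in $(0,1)$.

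**Proposition IV.7.** *Let $h+3\le i\le M-h-3$. There are a mode sequence, in which every block of cells $[s_{j-1},s_j]$ has a single change of label, and initial covariances indexed by $V>0$, such that the following holds at time $2$ as $V\to\infty$.*

- *The centralized error covariance stays bounded.*
- *Consider any estimator that uses all readings up to time $1$, and the time-$2$ readings of the detectors $s_j$ with $|j-i|\le h$. Its mean square error tends to infinity in every cell of stretch $i$.*

*Proof.* See Appendix D. ∎

Thus no algorithm with a fixed number of exchanges per step has a finite worst-case factor for this layout, over all priors and SMM mode sequences. The example uses arbitrary switching, and its modes are not claimed to come from a noise-free solution of (1). Flow detectors at the cuts remove the obstruction, by Example II.1(*i*).

### E. Estimated modes and the nonlinear model

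In practice the modes are inferred from the data, and the linear model is then only approximate. The window filter still tracks the centralized filter that is run with the same modes.

**Proposition IV.8.** *Run the centralized filter and the window filter on arbitrary readings, using the same model from $\mathcal C(\kappa)$. The modes of this model may have been chosen from the readings in any way. Let $J_k$ be the sum, up to time $k$, of the squared normalized innovations of the centralized filter. For $S$ and $W$ as in Theorem IV.3 and every vector $\varphi$,*
$$\big|\varphi^T([\rho^W_{k|k}]_S-[\rho_{k|k}]_S)\big|^2\le(\Phi_h-1)\,J_k\;\varphi^T[\Gamma_{k|k}]_S\,\varphi.$$

*Proof.* Fix a mode sequence. The vector $\iota$ of normalized innovations up to time $k$ is an invertible affine function of the readings. Under the model it is standard Gaussian.

The difference on the left is affine in the readings and has mean zero under the model. It therefore equals $b^T\iota$ identically, for a deterministic vector $b$. By (11), $\|b\|^2\le(\Phi_h-1)\varphi^T[\Gamma_{k|k}]_S\,\varphi$. The Cauchy–Schwarz inequality gives the claim for every pair of a mode sequence and a measurement record. In particular, it holds when the first is chosen from the second. ∎

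For the nonlinear model we bound how much ambiguity distant sensors can remove. Consider (1) with additive model errors and the detectors of Example II.1(*ii*), with $\kappa$ as given there. Inside each section, the dynamics and any further sensors may be nonlinear, with additive errors.

An *explanation* $\nu$ is a list of initial densities, model errors and measurement errors over a finite horizon. It determines a trajectory and a measurement record. Let $\|\nu\|^2$ be a weighted sum of squares of its entries. At cells that touch a cut, the weights are $1/q$ for model errors and $1/r$ for detector errors. The other weights are arbitrary positive numbers.

**Proposition IV.9.** *Suppose that $\nu$ and $\nu'$ give the same readings in $W_h(i)$ and in both cells at each cut around it. Then there is an explanation $\nu''$ that gives the same readings as $\nu$ in the entire network, has the same trajectory as $\nu'$ in section $i$, and satisfies*
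$$\|\nu''-\nu\|^2\le\frac{\|\nu'-\nu\|^2}{1-c^{2h+2}}.$$

*Proof.* See Appendix E. ∎

So a history of section $i$ that the window cannot rule out cannot be ruled out by the whole network either, once the tolerance on the noise is enlarged by a factor exponentially close to one. No knowledge of the modes is involved.

## V. Numerical values and computational complexity

Table I evaluates (5). With no communication the factor is $\Phi_0=1+\kappa^2$. With one exchange per step it is
$$\Phi_1=1+\frac{\kappa^4}{4(1+\kappa^2)}.$$

**Table I.** The optimal worst-case factor $\Phi_h$.

| $\kappa$ | $h=0$ | $h=1$ | $h=2$ | $h=3$ |
|---|---|---|---|---|
| $1/2$ | 1.25 | 1.0125 | 1.0007 | 1.00004 |
| $1$ | 2 | 1.125 | 1.0204 | 1.0035 |
| $3$ | 10 | 3.025 | 1.7586 | 1.3389 |

By Theorems IV.3 and IV.5, the factor $1+\epsilon$ can be guaranteed on each section throughout $\mathcal C(\kappa)$ if and only if
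$$h+1\ge\frac{\operatorname{arsinh}(\epsilon^{-1/2})}{\operatorname{arsinh}(1/\kappa)}.$$

With a bounded number of sensors per cell, the work of an agent is cubic in the number of cells in its window. On a freeway with at most $L$ cells per section, this is $O((h+1)^3L^3)$ per step. For fixed $\kappa$ and $\epsilon\le1/2$, Proposition IV.6 therefore gives a joint covariance within a factor $1+\epsilon$ of the optimum at total cost $O(NL^3\log^3(1/\epsilon))$ per step. On a branching network the sectionwise guarantee is the same, but the windows are larger.

## VI. Conclusion and future work

For linear Gaussian traffic models with known modes, independent section noises and measured interfaces, the worst-case cost of using $h$ rounds of communication is exactly $\coth^2((h+1)\operatorname{arsinh}(1/\kappa))$. A Kalman filter on overlapping windows attains it. Observability plays no role in this comparison, but the type of detector does: flow detectors at the cuts give the bound for every mode sequence, while isolated density detectors can fail when shocks occupy them.

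Propositions IV.8 and IV.9 do not compare the window filter with the optimal Bayesian filter of the nonlinear CTM. Whether a sectionwise, multiplicative bound holds in that setting remains open. Model noise that exactly conserves vehicles is also not covered, since it need not satisfy (4).

## Appendix

### A. Proof of Lemma IV.1

Define $y_0=0$ and
$$y_{k+1}=A^W_ky_k+\sum_{e\in\mathcal E^W_k}g_ez_e.$$
Put $x_k=[\rho_k]_W-y_k$ and $\tilde z_k=z^W_k-H^W_ky_k$. By (2)–(3),
$$x_{k+1}=A^W_kx_k+[\omega_k]_W-\sum_{e\in\mathcal E^W_k}g_ev_e,\qquad\tilde z_k=H^W_kx_k+v^W_k,$$
where $v^W_k$ is the noise of $z^W_k$. Entering signals have their sources outside $W$, so their noises are not part of $v^W_k$. This is therefore a standard Gaussian model with independent white noises.

By (6)–(7), its Kalman estimate is $\rho^W_{k|k}-y_k$, with error covariance $\Gamma^W_{k|k}$. Hence the error of the window filter is $x_k$ minus its projection onto the span of $\tilde z_0,\dots,\tilde z_k$.

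Now let $\delta_k=[\bar\rho_k]_W-y_k$. Then $\delta_0=0$, and for $i\in W$,
$$\delta_{i,k+1}=A_{i,k}\delta_{i,k}+\sum_{e\in\mathcal E_k:\,t(e)=i,\ s(e)\in W}g_e\tilde z_e.$$
So $\delta_k$ is a linear function of $\tilde z_0,\dots,\tilde z_{k-1}$. The residuals of $W$ at time $k$ are $\tilde z_k-H^W_k\delta_k$. This change of variables is triangular with identity diagonal, so $\tilde z_0,\dots,\tilde z_k$ span $\mathcal R_k(W)$.

Finally, $[d_k]_W=x_k-\delta_k$, and the components of $\delta_k$ lie in $\mathcal R_k(W)$. Thus $[d_k]_W$ and $x_k$ have the same projection error. ∎

### B. Proof of Lemma IV.2

Adding a small positive number to all $a_m$ and $b_m$ preserves the hypothesis, does not decrease $\mathcal Q$, and changes $\mathcal Q(1,\dots,1)$ by an arbitrarily small amount. We may therefore assume $a_m,b_m>0$.

**Step 1.** For $x\in[0,\infty]$, define
$$T_m(x)=a_m-\frac{t_m^2}{b_m+x}.$$
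Then
$$\min_{\chi'}\big(a_m\chi^2+2t_m\chi\chi'+(b_m+x)\chi'^2\big)=T_m(x)\chi^2,$$
where $x=\infty$ means that $\chi'=0$ is imposed. Let $T=T_0\circ\dots\circ T_h$. Minimizing successively from the last variable shows that the infimum in the lemma equals $T(\infty)$. It also shows that the minimum of $\mathcal Q$ subject only to $\chi_0=1$ equals $T(0)$. Hence $T(0)\le\mathcal Q(1,\dots,1)$, and it suffices to prove $T(\infty)/T(0)\le\Phi_h$.

**Step 2.** Consider maps of the form
$$F(x)=F(0)\frac{\psi x+b}{x+b},\qquad F(0)>0,\quad b>0,\quad\psi=\frac{F(\infty)}{F(0)}\ge1.$$
These are the nondecreasing fractional linear maps with positive coefficients, so they are closed under composition. For such a map,
$$\tau(F):=\sup_{x>0}\frac{xF'(x)}{F(x)}=\sup_{x>0}\frac{\psi-1}{\psi x/b+b/x+\psi+1}=\frac{\sqrt\psi-1}{\sqrt\psi+1}.$$
This is Birkhoff's coefficient. The chain rule gives $\tau(F\circ G)\le\tau(F)\tau(G)$.

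**Step 3.** Each $T_m$ has this form, with $T_m(\infty)=a_m$ and $T_m(0)\ge(1-c^2)a_m$. Its ratio $\psi$ is therefore at most $(1-c^2)^{-1}=1+\kappa^2$, so $\tau(T_m)\le\theta$. It follows that $\tau(T)\le\theta^{h+1}$, and
$$\frac{T(\infty)}{T(0)}=\left(\frac{1+\tau(T)}{1-\tau(T)}\right)^2\le\Phi_h.\qquad∎$$

### C. Proof of Proposition IV.6

The lower bound is the optimality of the centralized KF. Fix $\varphi=(\varphi_1,\dots,\varphi_N)$, and put $\gamma_i=\varphi_i^T[\Gamma_{k|k}]_i\,\varphi_i$.

**Step 1.** By Lemma IV.1, the centralized error for $\varphi^T\rho_k$ is $\sum_i\eta_i$, where $\eta_i=\varphi_i^Td_{i,k}-\ell_i$ and $\ell_i\in\mathcal R_k(\{i\})$. The same lemma gives $\operatorname{Var}\eta_i\ge\gamma_i$.

Use the representation in Step 1 of Theorem IV.3. For every signal and all real $x,y$,
$$\operatorname{Var}(xu_e+yv_e)\ge(1-c)\big(x^2\operatorname{Var}u_e+y^2\operatorname{Var}v_e\big).$$
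Summing over the signals and adding the variances of the private parts gives
$$\varphi^T\Gamma_{k|k}\varphi\ge(1-c)\sum_i\operatorname{Var}\eta_i\ge(1-c)\sum_i\gamma_i.\tag{12}$$

**Step 2.** Define
$$D_{i,m}=\big(P^{W_{m+1}(i)}_k-P^{W_m(i)}_k\big)\varphi_i^Td_{i,k}.$$
The projections are nested, so Theorem IV.3 gives $\operatorname{Var}D_{i,m}\le(\Phi_m-1)\gamma_i$.

Moreover, $D_{i,m}\in\mathcal R_k(W_{m+1}(i))$. If $|i-j|\ge2m+4$, the windows $W_{m+1}(i)$ and $W_{m+1}(j)$ share no section and no signal. Hence $D_{i,m}$ and $D_{j,m}$ are independent. Grouping the indices modulo $2m+4$ yields
$$\operatorname{Var}\sum_iD_{i,m}\le(2m+4)(\Phi_m-1)\sum_i\gamma_i.\tag{13}$$

**Step 3.** The error of the reported estimate of $\varphi^T\rho_k$ is the centralized error plus $\sum_{m\ge h}\sum_iD_{i,m}$. These two terms are orthogonal. The triangle inequality in $L^2$, together with (5), (12) and (13), bounds the variance of the second term by $\epsilon_h\,\varphi^T\Gamma_{k|k}\varphi$. ∎

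### D. Proof of Proposition IV.7

**Step 1.** *The prior and the modes.* Give every cell an independent initial perturbation of unit variance. Add a common level $m_j\sim\mathcal N(0,V)$ to all cells of stretch $j$, independently for each $j$.

At step $k\in\{0,1\}$, label stretch $j$ and cell $s_j$ as free if $j+k$ is even, and as congested otherwise. Put every FC interface in supply mode. Each block $[s_{j-1},s_j]$ then has exactly one change of label, at its first interface.

**Step 2.** *What the detectors see.* Every density is a linear function of $m=(m_1,\dots,m_M)$ plus an independent noise whose law does not depend on $V$. Let $\zeta_j(k)$ be the linear function for cell $s_j$ at time $k$. Then $\zeta_j(0)=0$ for all $j$, and $\zeta_0(1)=\beta m_1$.

After one step, the first cell of an even stretch carries $(1-\alpha)m_j$, and the last cell of an odd stretch carries $(1-\beta)m_j$. For $1\le j\le M-1$, it follows from (1) that
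$$\begin{array}{lll}j\text{ even:}&\zeta_j(1)=\alpha m_j+\beta m_{j+1},&\zeta_j(2)=(1-\beta)\zeta_j(1),\\[2pt] j\text{ odd:}&\zeta_j(1)=0,&\zeta_j(2)=\alpha(1-\beta)m_j+\beta(1-\alpha)m_{j+1}.\end{array}$$
Each interior detector thus sees a single combination of $m_j$ and $m_{j+1}$, with positive coefficients. Starting from $\zeta_0(1)$, these combinations determine all the levels. Solving the same equations with the noisy readings gives an estimator whose error does not depend on $V$. Hence the centralized covariance stays bounded.

**Step 3.** *An invisible direction.* Choose odd indices with $1\le j_1<i-h$ and $i+h<j_2\le M-1$. Choose a unit vector $m^*$, supported on the stretches $j_1+1,\dots,j_2$, that annihilates the combinations of all detectors strictly between $s_{j_1}$ and $s_{j_2}$. It is found by recursion along the road, and all its entries on these stretches are nonzero.

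Up to time $2$, the direction $m^*$ affects only the time-$2$ readings at $s_{j_1}$ and $s_{j_2}$. The estimator does not have these readings. Its data are therefore independent of the component $\langle m,m^*\rangle\sim\mathcal N(0,V)$.

In the direction $m^*$, all detector cells vanish at times $0$ and $1$. Stretch $i$ therefore evolves by nonnegative matrices with positive diagonal, and each of its cells carries a positive multiple of $m^*_i\ne0$ at time $2$. The mean square error in each such cell is at least a positive constant times $V$. ∎

### E. Proof of Proposition IV.9

Let $\rho$ and $\rho'$ be the two trajectories. For $0\le m\le h$, build an explanation $\nu^{(m)}$ as follows. Use the trajectory and the measurement errors of $\nu'$ inside $W_m(i)$, and those of $\nu$ outside. Then choose the model errors so that the dynamics hold. This explanation gives the readings of $\nu$ everywhere, and it follows $\rho'$ in section $i$.

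Its model errors agree with those of $\nu'$ inside $W_m(i)$ and with those of $\nu$ outside, except at the cuts around $W_m(i)$. Consider such a cut at a fixed time, with inner cell $a$ and outer cell $b$. Write $\delta\omega$ and $\delta v$ for the entries of $\nu'-\nu$, divided by $\sqrt q$ and $\sqrt r$ respectively.

The readings agree in both cells, so $|\rho'^a-\rho^a|=\sqrt r\,|\delta v^a|$, and likewise for $b$. The flux is Lipschitz in each argument with constant $\max\{v_{\rm m},w\}$. The normalized model errors of $\nu^{(m)}-\nu$ are therefore at most $|\delta\omega^a|+\kappa|\delta v^b|$ at $a$, and at most $\kappa|\delta v^a|$ at $b$. The model and detector errors of the two cells contribute at most
$$\big(|\delta\omega^a|+\kappa|\delta v^b|\big)^2+(1+\kappa^2)|\delta v^a|^2\le(1+\kappa^2)\big(|\delta\omega^a|^2+|\delta v^a|^2+|\delta v^b|^2\big)\tag{14}$$
to $\|\nu^{(m)}-\nu\|^2$.

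Let $E_m$ be the part of $\|\nu'-\nu\|^2$ that comes from $W_m(i)$ and from the detector errors of the outer cells of its cuts. Put $E_{-1}=0$. No cell touches two cuts, so the terms on the right of (14) are distinct for different cuts, and they belong to $E_m$ but not to $E_{m-1}$. Hence
$$\|\nu^{(m)}-\nu\|^2\le E_{m-1}+(1+\kappa^2)(E_m-E_{m-1}).$$
Let $D$ be the minimum of the left side over $0\le m\le h$. Then $E_m\ge(1-c^2)D+c^2E_{m-1}$ for each $m$, and induction gives
$$\|\nu'-\nu\|^2\ge E_h\ge(1-c^{2h+2})D.$$
Take $\nu''$ to be an explanation $\nu^{(m)}$ that attains the minimum. ∎
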